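# Exact minimax risk and efficient data fidelity terms for inverse problems with Poisson and empirical process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mildly ill-posed equations $F(f^\dagger)=g^\dagger$, where $g^\dagger$ is observed through a Poisson process or an i.i.d. sample and $f^\dagger$ lies in a ball of Besov type $B^\tau_{2,\infty}$. For injective, continuously differentiable, possibly nonlinear operators with two-sided smoothing bounds and positive intensities, we determine the local and global minimax mean squared error up to a factor $1+o(1)$. The operator need not be diagonal in the basis that defines smoothness.

If the problem also satisfies a Lipschitz condition and has a symbol calculus, we compute the exact local worst-case risk of Tikhonov regularization. This covers smooth Bregman data fidelity terms, Sobolev penalties of sufficient order and a priori parameters of optimal order. The formula shows that the negative log-likelihood is in general not an efficient data fidelity term. In isotropic periodic deconvolution and planar emission tomography with sufficiently smooth solutions, suitably tuned least squares attains the bound at every point. The Kullback-Leibler term attains it at no more than one point, for any data-independent quadratic penalty equivalent to a squared Sobolev norm of order above $\tau$. For the identification of a gradient drift, Kullback-Leibler improves on least squares, and the Itakura-Saito term is efficient.

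**Keywords:** Asymptotic efficiency, minimax risk, variational regularization, Poisson process, empirical process, Kullback-Leibler divergence, emission tomography.

## 1. Introduction

We are concerned with the best possible accuracy of reconstructions for operator equations

$$F(f^\dagger)=g^\dagger, \tag{1}$$

where $f^\dagger$ belongs to a Hilbert space $\mathbb X$ and $g^\dagger$ is a positive function on a measurement space $(\mathbb M,\mu)$. The data are a random measure $G_n$. It is either a Poisson process with intensity $ng^\dagger$, divided by $n$, or the empirical measure of $n$ independent draws from $g^\dagger$. The first model describes photon counts in microscopy and positron emission tomography (PET) [15]. The second describes independent observations of a diffusion in equilibrium [5].

The usual estimators have the form

$$\widehat f_\alpha\in\operatorname*{argmin}_{f\in\mathscr B}\Big[\mathscr S(G_n,F(f))+\frac\alpha2\|f\|_r^2\Big] \tag{2}$$

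with a Sobolev-type norm of order $r$. We admit all smooth data fidelity terms of Bregman type,

$$\mathscr S(G_n,g)=\int\big(g\varphi'(g)-\varphi(g)\big)\,d\mu-\int\varphi'(g)\,dG_n,\qquad \varphi\in C^\infty(0,\infty),\quad w:=\varphi''>0. \tag{3}$$

The weight $w=1$ gives least squares. The weight $w(g)=1/(g+\delta)$ gives the Kullback-Leibler term with offset $\delta\ge0$, which is the negative log-likelihood if $\delta=0$. The weight $w(g)=g^{-2}$ gives the Itakura-Saito term.

Rates for the Kullback-Leibler term were proved by Werner and Hohage [28] and by Dunker and Hohage [5]. If $F$ smooths by $u$ derivatives in dimension $d$ and $f^\dagger$ has smoothness $\tau$, the optimal order of the mean squared error is $n^{-2\tau/(2\tau+2u+d)}$. Antoniadis and Bigot [1] obtained optimal orders for linear Poisson problems by wavelet methods. Weidling, Sprung and Hohage [27] did so for Tikhonov regularization under white noise. Our starting point is the paper of Simayi, Sprung and Hohage [26]. For nonlinear problems with both kinds of data, it comes arbitrarily close to the optimal exponent and reaches it under a conjecture on the noise.

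These rates do not tell us whether the likelihood is the right data fidelity term, because least squares has the same order of convergence. The preference for the likelihood in [26] rests on general principles and on the simulations in [5]. O'Sullivan [19] compared the two terms for PET by rates and by simulation. Silverman [25] and Fessler and Rogers [11] observed that the resolution of a penalized likelihood estimator varies with the intensity. To measure the cost of this effect one needs an exact efficiency bound.

Such bounds go back to Pinsker [22]. They are known for directly observed densities and intensities [7, 18], for heteroscedastic regression [8], and for linear inverse problems in diagonal form [3]. In the Gaussian sequence model, Ermakov [9] showed that a Tikhonov filter is asymptotically minimax on balls of $B^\tau_{2,\infty}$. For non-diagonal Gaussian linear models, the duality between linear minimax and Bayes estimation is classical [21]. There the minimax risk has been determined up to constant or logarithmic factors [17, 20]. We know of no asymptotically exact result for a general class of nonlinear problems (1).

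We first prove such a result in Theorem 3.4. We then compute the exact local risk of (2) in Theorem 4.3. To describe the outcome, suppose that the linearization of $F$ is an isotropic smoothing operator followed by multiplication with a function $t$. With the best a priori parameter of optimal order, the local worst-case risk of (2) is a constant times $(v/n)^{2\tau/(2\tau+2u+d)}$, where

$$v=\int\frac{g^\dagger}{t^2}\left(\frac{t^2w(g^\dagger)}{\min t^2w(g^\dagger)}\right)^{\frac{2u+d}{2r+2u}}dx. \tag{4}$$

For $r=\tau+d/2$, the efficiency bound is the same expression with $\int g^\dagger/t^2\,dx$ in place of $v$. So efficiency requires $t^2w(g^\dagger)$ to be constant. This is a condition on the forward operator in which the variance of the noise plays no role. The likelihood satisfies it for the intensity of a field. It violates it in deconvolution, where it can need an arbitrarily large multiple of the exposure time of least squares.

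All our results concern squared error in $\mathbb X$, worst cases over Besov balls with known parameters, and intensities bounded away from zero.

Section 2 introduces the model and two auxiliary estimates. Section 3 proves the efficiency bound and evaluates it. Section 4 determines the risk of (2), shows that a change of penalty does not remove the loss, and treats the examples.

## 2. Preliminaries for the forward operator and the data

Let $(e_j)_{j\ge1}$ be an orthonormal basis of the real Hilbert space $\mathbb X$. Write $f_j=\langle f,e_j\rangle$, put $Je_j=je_j$, and let $\Pi_k$ be the projection onto $\operatorname{span}\{e_j:j\le k\}$. Fix $d\in\mathbb N$ and $u,\tau,\rho>0$. The space $\mathbb X_t$ has the norm $\|f\|_t=\|J^{t/d}f\|$, and the unknown lies in

$$\mathscr K=\Big\{f:\ \sum_{j\ge k}f_j^2\le\rho^2k^{-2\tau/d}\ \text{ for all }k\in\mathbb N\Big\}. \tag{5}$$

For the trigonometric basis on $\mathbb T^d$, ordered by frequency, the $\mathbb X_t$ are Sobolev spaces and $\mathscr K$ is a ball for an equivalent norm of $B^\tau_{2,\infty}$, see [14]. Dyadic summation gives, for $f\in\mathscr K$,

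$$\|(1-\Pi_k)f\|_t\le Ck^{(t-\tau)/d}\quad(t<\tau),\qquad \|\Pi_kf\|_t\le Ck^{(t-\tau)/d}\quad(t>\tau). \tag{6}$$

Fix $0\le s<\tau$ and a closed ball $\mathscr B$ of $\mathbb X_s$ that contains $\mathscr K$ in its interior. Unless stated otherwise, $\mathscr B$ and $\mathscr K$ carry the metric of $\mathbb X_{-u}$, in which both are compact. Neighbourhoods $U$ are taken relative to $\mathscr K$. The space $\mathbb M$ is compact and metric, and $\mu$ is a finite measure with full support.

**Assumption 2.1.** *The operator $F:\mathscr B\to C(\mathbb M)$ is continuous and injective, and every $F(f)$ is strictly positive. There is a norm continuous map $f\mapsto T_f$ from $\mathscr B$ to $\mathcal L(\mathbb X_{-u},L^2(\mu))$ such that every $T_f$ is bounded below and*

$$F(f')-F(f)=\int_0^1T_{f+t(f'-f)}(f'-f)\,dt .$$

*For empirical data, every $F(f)$ is a probability density.*

This assumption is in force throughout. Put $S_f=F(f)^{-1/2}T_f$. Regarding $S_f$ as an operator on $\mathbb X$, we obtain the Fisher information $I_f=S_f^*S_f$. By compactness the intensities are uniformly bounded above and away from zero, and for some $L$

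$$L^{-1}\|h\|_{-u}\le\|S_fh\|\le L\|h\|_{-u},\qquad \|F(f)-F(f')\|_{L^2}\asymp\|f-f'\|_{-u}. \tag{7}$$

The lower bound in the second relation follows from the integral formula for nearby points, and from injectivity and compactness for the other pairs. We use the abbreviations

$$\theta=\frac{2\tau}{2\tau+2u+d},\qquad m=n^{\frac d{2\tau+2u+d}},\qquad \varepsilon=m^{-(\tau+u)/d}. \tag{8}$$

Thus $n\varepsilon^2=m$ and $n^{-\theta}=m^{-2\tau/d}=m^{2u/d}\varepsilon^2$. Constants $c,C>0$ do not depend on $n$ or on $f^\dagger\in\mathscr K$.

The noise $Z=G_n-g^\dagger\mu$ is centred. For Poisson data,

$$\mathbf E\langle Z,y\rangle^2=\frac1n\int y^2g^\dagger\,d\mu. \tag{9}$$

For empirical data one subtracts $n^{-1}(\int yg^\dagger d\mu)^2$ from the right hand side. In both cases Bernstein's inequality holds (see [23] for the Poisson case):

$$\mathbf P[\langle Z,y\rangle\ge t]\le\exp\Big(-\frac{cnt^2}{\|y\|_{L^2}^2+t\|y\|_\infty}\Big). \tag{10}$$

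By thinning, or by dividing the sample, the data can be split into independent parts of relative sizes $\eta$ and $1-\eta$.

**Lemma 2.2.** *For $\eta\in(0,1)$ there is an estimator $\widetilde f\in\mathscr K$, using only a fraction $\eta$ of the data, with $\mathbf E\|\widetilde f-f^\dagger\|_{-u}^4\le C_\eta\varepsilon^4$.*

*Proof.* By the entropy estimate for Besov balls [6, Section 3.3], $\mathscr K$ has a $C\varepsilon$-net in $\mathbb X_{-u}$ with at most $e^m$ points. Let $G$ and $Z$ refer to the reduced data, and let $\widetilde f$ minimize $\|F(f)\|^2-2\int F(f)\,dG$ over the net.

Choose a net point $f'$ with $\|F(f')-g^\dagger\|\le C_1\varepsilon$. If $\widetilde f=f$ and $D:=\|F(f)-F(f')\|\ge4C_1\varepsilon$, then $\langle Z,F(f)-F(f')\rangle\ge D^2/4$. By (10) this has probability at most $\exp(-c\eta nD^2)$. A union bound and (7) give
$$\mathbf P[\|\widetilde f-f^\dagger\|_{-u}\ge t\varepsilon]\le\exp(m-c\eta t^2m)$$
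for large $t$. Integration over $t$ proves the claim. $\square$

The next lemma is a version, at a fixed frequency, of the interpolation argument in [26, 27].

**Lemma 2.3.** *Let $s+u>d/2$ and let $(y_j)$ be an orthonormal basis of $L^2(\mu)$. Suppose that the space $\mathbb Y$ with norm $\|y\|_{\mathbb Y}^2=\sum_j j^{2(s+u)/d}\langle y,y_j\rangle^2$ embeds continuously in $C(\mathbb M)$. Then for $k\ge1$ there are random variables $\zeta_k$ such that*

$$|\langle Z,y\rangle|\le\zeta_k\big(\|y\|_{L^2}+k^{-(s+u)/d}\|y\|_{\mathbb Y}\big)\quad\text{for all }y\in\mathbb Y, \tag{11}$$

*with $\mathbf E\zeta_k^2\le Ck/n$ and $\mathbf E\zeta_m^4\le C\varepsilon^4$.*

*Proof.* Consider the $\ell^2$-valued function $\Xi=\big((1+(j/k)^{2(s+u)/d})^{-1/2}y_j\big)_j$ and put $\zeta_k=\|\int\Xi\,dZ\|$. The Cauchy-Schwarz inequality gives (11). We have $\int\|\Xi\|^2d\mu\le Ck$, and the embedding gives $\sup\|\Xi\|^2\le Ck^{2(s+u)/d}$. The second moment bound follows from (9). Expanding the fourth moment gives, in both models,
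$$\mathbf E\zeta_k^4\le C\big(k^2n^{-2}+k^{1+2(s+u)/d}n^{-3}\big).$$
Finally, $m^{1+2(s+u)/d}\le n$. $\square$

## 3. Efficiency bounds for Poisson and empirical process data

### 3.1. Definition of the bound

Fix $f\in\mathscr K$ and write $S=S_f$, $I=I_f$. Let $\mathscr V$ be the convex set of positive semidefinite operators $\Sigma$ on $\mathbb X$ with $\sum_{j\ge k}\Sigma_{jj}\le\rho^2k^{-2\tau/d}$ for all $k$. It contains $h\otimes h$ for every $h\in\mathscr K$. For a Hilbert-Schmidt operator $W:L^2(\mu)\to\mathbb X$ put

$$R(W,\Sigma)=\operatorname{tr}\big[(1-WS)\Sigma(1-WS)^*\big]+n^{-1}\|W\|_{HS}^2 . \tag{12}$$

This is the risk of $W$ for estimating $\xi\sim N(0,\Sigma)$ from $S\xi$ in white noise of level $n^{-1/2}$. If $\Sigma=QQ^*$, the posterior covariance and the Bayes rule are

$$C_\Sigma=Q(1+nQ^*IQ)^{-1}Q^*,\qquad W_\Sigma=nC_\Sigma S^*. \tag{13}$$

Completing the square shows that

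$$\langle C_\Sigma h,h\rangle=\min_y\Big\{\|\Sigma^{1/2}(h-S^*y)\|^2+n^{-1}\|y\|^2\Big\}, \tag{14}$$

with minimizer $y=W_\Sigma^*h$. Summing over $h=e_j$, we get

$$R(W,\Sigma)\ge\operatorname{tr}C_\Sigma+n^{-1}\|W-W_\Sigma\|_{HS}^2,\qquad R(W_\Sigma,\Sigma)=\operatorname{tr}C_\Sigma. \tag{15}$$

By (7), every $h\in\mathbb X_u$ equals $S^*y$ for some $y$ with $\|y\|\le L\|h\|_u$. Inserting this $y$, and also $y=0$, in (14) gives

$$n^{-1}\|W_\Sigma^*h\|^2\le\langle C_\Sigma h,h\rangle\le\min\big\{\langle\Sigma h,h\rangle,\ L^2n^{-1}\|h\|_u^2\big\}. \tag{16}$$

Our efficiency bound is

$$P_n(f)=\sup_{\Sigma\in\mathscr V}\operatorname{tr}C_\Sigma. \tag{17}$$

**Lemma 3.1.** *We have $P_n(f)\asymp n^{-\theta}$ uniformly on $\mathscr K$. For every $\eta>0$, all sufficiently close $f,f'\in\mathscr K$ satisfy $I_{f'}\le(1+\eta)I_f$ and $P_n(f)\le(1+\eta)P_n(f')$ for all $n$.*

*Proof.* By (16), $\operatorname{tr}C_\Sigma\le L^2m^{1+2u/d}/n+\rho^2m^{-2\tau/d}$. For the lower bound take $\Sigma=\rho^2m^{-1-2\tau/d}\Pi_m$ and use $I\le L^2J^{-2u/d}$ in (13). The inequality for $I_{f'}$ follows from (7) and the uniform continuity of $S_f$. By (13) it implies the inequality for $P_n$. $\square$

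### 3.2. The asymptotic minimax theorem

Since $I$ need not commute with $J$, we have no formula for the extremal covariance. The next lemma replaces such a formula. It gives an almost optimal filter of small norm, which tolerates linearization errors. It also gives an almost least favourable prior that is spread over many directions.

**Lemma 3.2.** *For $\eta>0$ there is $K\ge1$ such that the following holds for large $n$ and all $f\in\mathscr K$, with $N=Km$.*

*(a) There is $W=\Pi_NW$ with $\|W\|\le LN^{u/d}$ and $\sup_{\Sigma\in\mathscr V}R(W,\Sigma)\le(1+\eta)P_n(f)$.*

*(b) There is $\Sigma$ with $\operatorname{tr}C_\Sigma\ge(1-\eta)P_n(f)$ and*

$$\Sigma\in\mathscr V,\qquad\Sigma=\Pi_N\Sigma\Pi_N,\qquad\|\Sigma\|\le Km^{-1-2\tau/d}. \tag{18}$$

*Proof.* (a) The operators $W=\Pi_NW$ with $\|W\|\le LN^{u/d}$ form a convex, weakly compact set of Hilbert-Schmidt operators. By (16) this set contains $\Pi_NW_\Sigma$ for every $\Sigma\in\mathscr V$, and
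$$R(\Pi_NW_\Sigma,\Sigma)=\operatorname{tr}(\Pi_NC_\Sigma)+\operatorname{tr}((1-\Pi_N)\Sigma)\le P_n(f)+\rho^2N^{-2\tau/d}.$$
The function $R$ is convex and weakly lower semicontinuous in $W$, and affine in $\Sigma$. The minimax theorem [10] therefore allows us to exchange $\min_W$ and $\sup_\Sigma$. This proves (a) for all large $K$.

(b) Take $\Sigma_0\in\mathscr V$ with $\operatorname{tr}C_{\Sigma_0}\ge(1-\eta/3)P_n(f)$. By Ky Fan's maximum principle, its ordered eigenvalues satisfy $\sum_{i\ge k}\lambda_i\le\rho^2k^{-2\tau/d}$. Hence $\lambda_{2k}\le\rho^2k^{-1-2\tau/d}$. Let $k=\lceil\gamma m\rceil$, with $\gamma>0$ to be chosen, and obtain $\Sigma_1\le\Sigma_0$ by setting the largest $2k$ eigenvalues to zero. Then $\|\Sigma_1\|\le C_\gamma m^{-1-2\tau/d}$.

By (14), $\Delta=C_{\Sigma_0}-C_{\Sigma_1}$ is positive semidefinite. Insert $y=W_{\Sigma_1}^*h$ in (14) for $\Sigma_0$. This shows that $\langle\Delta h,h\rangle=0$ whenever $(\Sigma_0-\Sigma_1)(h-S^*W_{\Sigma_1}^*h)=0$. So $\Delta$ has rank at most $2k$. Splitting its trace at the index $K'm$ and using $\Delta\le C_{\Sigma_0}$ with (16), we find
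$$\operatorname{tr}\Delta\le2kL^2n^{-1}(K'm)^{2u/d}+\rho^2(K'm)^{-2\tau/d}.$$
Choose $K'$ large and then $\gamma$ small, so that this is at most $\eta P_n(f)/3$ for large $n$.

Finally put $\Sigma=\Pi_N\Sigma_1\Pi_N$. By (16), $\|W_\Sigma\|\le(n\|\Sigma\|)^{1/2}\le C_\gamma m^{u/d}$, independently of $K$. Apply $W_\Sigma$ under the prior $\xi\sim N(0,\Sigma_1)$ and separate the contribution of $(1-\Pi_N)\xi$. Minkowski's inequality and (7) give
$$(\operatorname{tr}C_{\Sigma_1})^{1/2}\le R(W_\Sigma,\Sigma_1)^{1/2}\le(\operatorname{tr}C_\Sigma)^{1/2}+\big(1+C_\gamma K^{-u/d}\big)\rho N^{-\tau/d}.$$
A large $K$ now gives (b). $\square$

**Lemma 3.3.** *Let $U$ be a neighbourhood of $f_0\in\mathscr K$. There are $\bar f\in U$ and $\gamma>0$ such that $\bar f+h\in U$ whenever*
$$q(h):=\max\Big\{\gamma^{-1}\|h\|,\ \sup_k\rho^{-1}k^{\tau/d}\Big(\sum_{j\ge k}h_j^2\Big)^{1/2}\Big\}\le1 .$$
*If $\Sigma=\Sigma_n$ satisfies (18) for a fixed $K$, then $\vartheta\mapsto q(\Sigma^{1/2}\vartheta)$ has Lipschitz constant $O(m^{-1/2})$. Moreover, $\mathbf P[q(\xi)>1+\eta]\to0$ for $\xi\sim N(0,\Sigma)$ and every $\eta>0$.*

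*Proof.* Take $\bar f=(1-\eta')\Pi_lf_0$ with $\eta'>0$ small and $l$ large. For $\bar f$, the constraints in (5) with $k\le l$ are strict, and the sums with $k>l$ vanish. So a small $\gamma$ has the first property.

On $\Pi_N\mathbb X$, $q$ is the maximum of at most $N+1$ seminorms. Composed with $\Sigma^{1/2}$, each has Lipschitz constant at most $CN^{\tau/d}\|\Sigma\|^{1/2}=O(m^{-1/2})$. For large $n$ each has mean at most $1$ at $\xi$, since $\Sigma\in\mathscr V$ and $\operatorname{tr}\Sigma\to0$. Gaussian concentration bounds the probability by $(N+1)e^{-c\eta^2m}$. $\square$

We use the van Trees inequality [12, 13] in the following form. Its use for Pinsker-type bounds goes back to [2]. Let a model be differentiable in quadratic mean on an open subset of a Euclidean space, with continuous Fisher information $\mathcal I(\vartheta)$. Let the prior be compactly supported in this set, with a density whose square root is Lipschitz, and with information matrix $\mathcal I_0$. Then every bounded estimator of $\bar f+A\vartheta$ has Bayes risk at least
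$$\operatorname{tr}A\big(\mathcal I_0+\mathbf E\,\mathcal I(\vartheta)\big)^{-1}A^*.$$

**Theorem 3.4.** *Let Assumption 2.1 hold, with Poisson or empirical data.*

*(i) For every $f_0\in\mathscr K$ and every neighbourhood $U$ of $f_0$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat f}\ \sup_{f\in U}\frac{\mathbf E_f\|\widehat f-f\|^2}{P_n(f)}\ge1 .$$

*(ii) There is a sequence of estimators with*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr K}\frac{\mathbf E_f\|\widehat f_n-f\|^2}{P_n(f)}\le1 .$$

*Consequently,*
$$\inf_{\widehat f}\sup_{f\in\mathscr K}\mathbf E_f\|\widehat f-f\|^2=(1+o(1))\sup_{f\in\mathscr K}P_n(f).$$

*Proof.* (i) Fix $\eta>0$. Shrink $U$ so that $I_f\le(1+\eta)I_{f_0}$ and $P_n(f)\le(1+\eta)P_n(f_0)$ on $U$. Take $\Sigma$ from Lemma 3.2(b) at $f_0$, and $\bar f,q$ from Lemma 3.3. For $\vartheta$ in the range of $\Sigma$ put
$$f_\vartheta=\bar f+(1+2\eta)^{-1}\Sigma^{1/2}\vartheta .$$
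Let $\chi(\vartheta)$ be the piecewise linear function of $q(\Sigma^{1/2}\vartheta)$ that equals $1$ up to $1+\eta$ and $0$ from $1+2\eta$ on. As prior we take the standard Gaussian law multiplied by $\chi^2/c_n$, where $c_n$ is the normalizing constant.

By Lemma 3.3, $f_\vartheta\in U$ on the support of the prior, $c_n\to1$ and $\|\nabla\chi\|_\infty\to0$. For a unit vector $e$, with the expectation taken under the Gaussian law,
$$\langle\mathcal I_0e,e\rangle=c_n^{-1}\mathbf E\big(\chi\langle\vartheta,e\rangle-2\partial_e\chi\big)^2\le c_n^{-1}(1+2\|\nabla\chi\|_\infty)^2\le1+\eta$$
for large $n$.

The map $\vartheta\mapsto F(f_\vartheta)^{1/2}$ is continuously differentiable into $L^2(\mu)$ near the support. So both models are differentiable in quadratic mean, and on the support $\mathcal I(\vartheta)\le(1+\eta)n\Sigma^{1/2}I_{f_0}\Sigma^{1/2}$. Projection onto $\mathscr K$ makes any estimator bounded without increasing its error. The van Trees inequality yields
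$$\sup_{f\in U}\mathbf E_f\|\widehat f-f\|^2\ge\frac{\operatorname{tr}C_\Sigma}{(1+\eta)(1+2\eta)^2}\ge\frac{(1-\eta)P_n(f_0)}{(1+\eta)(1+2\eta)^2}.$$
Since $\eta$ is arbitrary, (i) follows.

(ii) Fix $\eta\in(0,1)$ and a finite $\gamma$-net of $\mathscr K$. Compute $\widetilde f$ as in Lemma 2.2, and let $G'$ be the normalized measure formed from the remaining data. Let $f'$ be a net point nearest to $\widetilde f$, and let $W$ be given by Lemma 3.2(a) at $f'$. Define
$$\widehat f=W\Big[S_{f'}\widetilde f+F(f')^{-1/2}\big(G'-F(\widetilde f)\big)\Big].$$
Here $W$ acts on a measure by integration of the finitely many functions $W^*e_j$.

Given $\widetilde f$, the mean of $\widehat f$ is
$$WS_{f'}f^\dagger+WF(f')^{-1/2}\Delta,\qquad\Delta=F(f^\dagger)-F(\widetilde f)-T_{f'}(f^\dagger-\widetilde f).$$
By (9) its total variance is at most $\|g^\dagger/F(f')\|_\infty\|W\|_{HS}^2/((1-\eta)n)$.

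Write $e=\|\widetilde f-f^\dagger\|_{-u}$, and let $\omega(\gamma)$ denote quantities that tend to $0$ with $\gamma$, uniformly in $n$ and $f^\dagger$. If $e\le\gamma$, then $\|\Delta\|\le\omega(\gamma)e$, and both $g^\dagger/F(f')$ and $P_n(f')/P_n(f^\dagger)$ are at most $1+\omega(\gamma)$. The event $e>\gamma$ has probability $o(1)$. On it these ratios are bounded and $\|\Delta\|\le Ce^2/\gamma$. Lemmas 2.2 and 3.2(a) give
$$\big(\mathbf E\|\widehat f-f^\dagger\|^2\big)^{1/2}\le\Big(\frac{1+\eta}{1-\eta}\big(1+\omega(\gamma)+o(1)\big)P_n(f^\dagger)\Big)^{1/2}+C_\eta m^{u/d}\varepsilon\Big(\omega(\gamma)+\frac\varepsilon\gamma\Big).$$
Recall that $m^{u/d}\varepsilon\asymp P_n(f^\dagger)^{1/2}$. Choosing first $\eta$ and then $\gamma$ small, we bound the upper limit in (ii) by a number arbitrarily close to $1$. A diagonal sequence proves (ii).

In the last assertion, the upper bound follows from (ii). For the lower bound, pass to subsequences along which maximizers of $P_n$ converge, and apply (i) and Lemma 3.1 at the limit. $\square$

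Accordingly, we call a sequence of estimators *efficient at $f_0$* if
$$\inf_U\limsup_{n\to\infty}\sup_{f\in U}\frac{\mathbf E_f\|\widehat f_n-f\|^2}{P_n(f)}=1,$$
where $U$ runs through the neighbourhoods of $f_0$.

### 3.3. Evaluation of the bound

Put $\mathsf X=J/m$. A *symbol calculus* consists of a compact metric space $\Omega$, a probability measure $\nu$ with full support, and a linear map $\operatorname{Op}$ from $C(\Omega)$ to the bounded self-adjoint operators on $\mathbb X$. We require that $\operatorname{Op}$ preserves positivity, that $\operatorname{Op}(1)=1$, and that as $m\to\infty$

- (S1) $\|[\operatorname{Op}(a),\chi(\mathsf X)]\|\to0$ for all $a\in C(\Omega)$ and $\chi\in C[0,\infty]$;
- (S2) $m^{-1}\operatorname{tr}\big(\Pi_m\operatorname{Op}(a_1)\cdots\operatorname{Op}(a_l)\big)\to\int a_1\cdots a_l\,d\nu$ for all $a_1,\dots,a_l\in C(\Omega)$.

An operator *has the symbol* $a$ if it differs from $\operatorname{Op}(a)$ by a compact operator. Compact perturbations do not affect (S1) or (S2). Examples are given in Section 4.3.

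Let $\mathsf A$ be positive and invertible, with symbol $a>0$. Identify two bounded sequences of operators if their difference tends to zero in norm. By (S1), the classes of $\mathsf A$ and of all $\chi(\mathsf X)$ generate, after complexification, a commutative $C^*$-algebra. So every continuous function $\Psi$ on $(0,\infty)\times[0,\infty]$ defines a class $\Psi(\mathsf A,\mathsf X)$. We say that the sequences in this class *represent* $\Psi$. This correspondence respects sums, products, adjoints and inverses.

**Lemma 3.5.** *Let $M_n$ represent a real function $\Psi$, and put $a_{\min}=\min a$.*

*(a) Suppose that $M_n=\Pi_{Km}M_n$, that $\Psi(\cdot,x)=0$ for $x\ge K$, and that $\mathsf B$ has the symbol $b$. Then*
$$m^{-1}\operatorname{tr}(M_n\mathsf B)\to\int_0^\infty\!\!\int\Psi(a,x)\,b\,d\nu\,dx .$$

*(b) If $\Psi(\cdot,0)=0$ and $\Psi\ge0$ on $[a_{\min},\infty)\times[0,\infty]$, then $\langle M_nh,h\rangle\ge-o(1)\|h\|^2$ uniformly in $h$.*

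*(c) For $x_0\in(0,\infty)$ there are unit vectors $h_n$, supported on indices $j=(x_0+o(1))m$, such that $M_nh_n-\Psi(a_{\min},x_0)h_n\to0$.*

*Proof.* (a) Consider first $M_n=\chi(\mathsf X)\psi(\mathsf A)$ with a polynomial $\psi$. Here the claim follows from (S2) by approximating $\chi$ with step functions. In general, approximate $\Psi$ uniformly by finite sums of such products, with $\chi$ supported in $[0,K]$. The error operators have rank at most $Km$ and asymptotically small norm.

(b) If $\chi(0)=0$, then $\chi(\mathsf X)\to0$ strongly, so $\chi(\mathsf X)(\mathsf A-\operatorname{Op}(a))\to0$ in norm. The class of $\chi(\mathsf X)(\mathsf A-a_{\min})\chi(\mathsf X)$ is therefore positive. Hence every point $(a',x)$ of the joint spectrum with $x>0$ has $a'\ge a_{\min}$. Thus $\Psi$ is nonnegative on the joint spectrum.

(c) Take nonnegative bump functions $\chi$ and $\psi$ centred at $x_0$ and $a_{\min}$, with supports of radius $\eta$. By (a) and the full support of $\nu$, the norm of $\chi(\mathsf X)\psi(\mathsf A)$ stays away from zero. Apply this operator to an almost norming unit vector and normalize the result. By (S1) we obtain $h_n$, supported on $|j/m-x_0|\le\eta$, with $\|(\mathsf A-a_{\min})h_n\|\le\eta+o(1)$. Let $\eta\to0$ slowly. The claim follows for product functions $\Psi$, and then for all $\Psi$ by density. $\square$

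For a filter $\lambda:(0,\infty)\to[0,1]$ and $v>0$ define

$$\mathcal L(\lambda,v)=\int_0^\infty\Big(\varpi\,(1-\lambda)^2+v\,x^{2u/d}\lambda^2\Big)dx,\qquad\varpi(x)=\frac{2\tau}d\rho^2x^{-1-2\tau/d}. \tag{19}$$

Pointwise minimization and a beta integral give the unique minimizer and the minimum:

$$\lambda_v(x)=\Big(1+\frac{d\,v}{2\tau\rho^2}x^{(2\tau+2u+d)/d}\Big)^{-1},\qquad \mathcal L_*(v)=v\int_0^\infty x^{2u/d}\lambda_v\,dx=\frac{\pi\theta}{\sin\pi\theta}\,\rho^{2-2\theta}\Big(\frac{d\,v}{2\tau}\Big)^\theta. \tag{20}$$

This is the filter that appears in the Gaussian sequence model, cf. [9]. If $\lambda$ is nonincreasing, summation by parts gives

$$\sum_j(1-\lambda(j/m))^2\Sigma_{jj}\le n^{-\theta}\int_0^\infty\varpi(1-\lambda)^2dx\qquad\text{for all }\Sigma\in\mathscr V. \tag{21}$$

**Theorem 3.6.** *Let $f\in\mathscr K$ and $\widetilde S=S_fJ^{u/d}$. Suppose that $\mathsf I=\widetilde S^*\widetilde S$ has a symbol $\iota>0$. Then*

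$$n^\theta P_n(f)\to\mathcal L_*(v_*),\qquad v_*=\int\frac{d\nu}\iota. \tag{22}$$

*Proof.* Let $\lambda$ be continuous and nonincreasing, with compact support in $[0,\infty)$. The operator $W=J^{u/d}\lambda(\mathsf X)\mathsf I^{-1}\widetilde S^*$ satisfies $WS_f=\lambda(\mathsf X)$ and
$$n^{\theta-1}\|W\|_{HS}^2=m^{-1}\operatorname{tr}\big(\mathsf X^{2u/d}\lambda(\mathsf X)^2\mathsf I^{-1}\big).$$
By (15), (21) and Lemma 3.5(a), $\limsup n^\theta P_n(f)\le\mathcal L(\lambda,v_*)$. Truncations of $\lambda_{v_*}$ give the upper bound.

For the lower bound let $\eta\in(0,1)$, let $\chi\in C_c(0,\infty)$ take values in $[0,1]$, and define $D\ge0$ by $D^2=(1-\eta)\chi^2\varpi x^{-2u/d}/v_*$. Put

$$\Sigma_n=QQ^*,\qquad Q=n^{-1/2}J^{u/d}D(\mathsf X)\mathsf I^{-1/2}. \tag{23}$$

By (S2) and polynomial approximation, the Cesàro means of the diagonal of $\mathsf I^{-1}$ tend to $v_*$. Hence, uniformly in $k$,
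$$\sum_{j\ge k}(\Sigma_n)_{jj}=(1-\eta)n^{-\theta}\Big(\int_{k/m}^\infty\chi^2\varpi\,dx+o(1)\Big).$$
The sum vanishes when $k/m$ lies beyond the support of $\chi$. So for some $K$, $\Sigma_n$ satisfies (18) for large $n$.

The sequence $nQ^*I_fQ$ represents $D^2$ in the calculus of $\mathsf I$. By (13),

$$C_{\Sigma_n}=n^{-1}J^{u/d}\widetilde C_nJ^{u/d},\qquad\Big\|\widetilde C_n-\frac{D^2}{1+D^2}(\mathsf X)\,\mathsf I^{-1}\Big\|\to0, \tag{24}$$

where $\widetilde C_n$ acts only on indices with $j/m\in\operatorname{supp}\chi$. Lemma 3.5(a) gives
$$n^\theta\operatorname{tr}C_{\Sigma_n}\to v_*\int_0^\infty x^{2u/d}\frac{D^2}{1+D^2}\,dx .$$
As $\eta\downarrow0$ and $\chi\uparrow1$, the quotient increases to $\lambda_{v_*}$. This proves (22). $\square$

The prior (23) distributes the roughness of the unknown in proportion to the local noise variance $1/\iota$. Its signal-to-noise ratio is therefore the same everywhere, and the best response to it is a uniform resolution.

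## 4. Exact risk of variational regularization

### 4.1. Linearization of the estimator

The analysis in [26] uses Lipschitz continuity of $F$ from $\mathbb X$ into $H^u$ with $u>d/2$. We need the following form of this hypothesis.

**Assumption 4.1.** *There is a space $\mathbb Y$ as in Lemma 2.3 such that $f\mapsto\varphi'(F(f))$ is Lipschitz from $(\mathscr B,\|\cdot\|_s)$ to $\mathbb Y$.*

Superposition with a smooth function is Lipschitz on bounded subsets of a Sobolev space whose order exceeds half the dimension [24, Chapter 5]. If $\mathbb Y$ is such a space, it is therefore enough that $F$ itself is Lipschitz into $\mathbb Y$.

From now on we assume, with a constant $\beta>0$,

$$r\ge s,\qquad\tau<2r+u,\qquad\alpha=\beta m^{-p},\qquad p:=\frac{2(r+u)}d>1. \tag{25}$$

For $r=s=0$ this is the range $\tau<u$ of [26]. We write the penalty as $\frac\alpha2\mathcal N(f)$, where $\mathcal N(f)=\|f\|_r^2$. If $r>\tau$, we also admit *general penalties*. By this we mean deterministic quadratic forms $\mathcal N=\mathcal N_n$ with $c\|f\|_r^2\le\mathcal N_n(f)\le C\|f\|_r^2$. Minimizers of (2) exist by compactness and lower semicontinuity, and $\widehat f_\alpha$ denotes any measurable choice.

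For $f_0\in\mathscr K$ put $g=F(f_0)$, $\widetilde T=T_{f_0}J^{u/d}$ and

$$\mathsf A=\widetilde T^*w(g)\widetilde T,\qquad\mathsf B=\widetilde T^*w(g)^2g\,\widetilde T,\qquad\mathsf I=\widetilde T^*g^{-1}\widetilde T. \tag{26}$$

These operators are bounded, positive and invertible on $\mathbb X$, and they depend continuously on $f_0$. Let $\mathsf N$ be the self-adjoint operator of the form $z\mapsto m^{-p}\mathcal N(J^{u/d}z)$. For the Sobolev penalty, $\mathsf N=\mathsf X^p$. Define

$$\Gamma=(\mathsf A+\beta\mathsf N)^{-1},\qquad W_n=J^{u/d}\Gamma\,\widetilde T^*w(g)g^{1/2},\qquad\mathsf E=1-W_nS_{f_0}=1-\mathsf X^{u/d}\Gamma\mathsf A\mathsf X^{-u/d}. \tag{27}$$

With $\mathsf H=(1+\mathsf X^p)^{-1/2}$ we have

$$\Gamma=\mathsf H\big(\mathsf H(\mathsf A+\beta\mathsf N)\mathsf H\big)^{-1}\mathsf H, \tag{28}$$

where the middle factor is uniformly bounded. Since $u/d\le p/2$ and $p>1$, both $\Gamma$ and $\mathsf X^{u/d}\Gamma$ have norm $O(1)$ and Hilbert-Schmidt norm $O(\sqrt m)$. With $S=S_{f_0}$ in (12),

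$$n^\theta R(W_n,f\otimes f)=n^\theta\|\mathsf Ef\|^2+m^{-1}\|\mathsf X^{u/d}\Gamma\mathsf B^{1/2}\|_{HS}^2. \tag{29}$$

Linear approximations of penalized likelihood estimators were developed by Cox and O'Sullivan [4]. We need one that holds in mean square, is uniform over the Besov ball, and allows $\|f^\dagger\|_r=\infty$.

**Proposition 4.2.** *Under Assumptions 2.1 and 4.1 and (25),*
$$\inf_U\ \limsup_{n\to\infty}\ \sup_{f\in U}\ n^\theta\Big|\mathbf E_f\|\widehat f_\alpha-f\|^2-R(W_n,f\otimes f)\Big|=0,$$
*where $U$ runs through the neighbourhoods of $f_0$.*

*Proof.* Let $f^\dagger\in\mathscr K$, $T=T_{f^\dagger}$, $w^\dagger=w(g^\dagger)$ and $\ell(f)=\varphi'(F(f))-\varphi'(g^\dagger)$. Up to a term independent of $f$, the functional in (2) is
$$\Phi(f)=\mathcal D(f)-\langle Z,\ell(f)\rangle+\tfrac\alpha2\mathcal N(f),$$
where
$$\mathcal D(f)=\int\big[\varphi(g^\dagger)-\varphi(F(f))-\varphi'(F(f))(g^\dagger-F(f))\big]d\mu\asymp\|f-f^\dagger\|_{-u}^2 .$$
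Let $f^{\rm lin}$ minimize over $\mathbb X_r$ the quadratic functional
$$\Phi_0(f)=\tfrac12\|(w^\dagger)^{1/2}T(f-f^\dagger)\|^2-\langle Z,w^\dagger T(f-f^\dagger)\rangle+\tfrac\alpha2\mathcal N(f).$$
Taking weak limits of difference quotients in Assumption 4.1 shows that $w^\dagger T:\mathbb X_s\to\mathbb Y$ is uniformly bounded.

*Step 1: a priori bounds.* Put $f^\circ=\Pi_mf^\dagger$ and $|h|^2=\|h\|_{-u}^2+\alpha\|h\|_r^2$. For $-u\le t\le r$ we have $\|h\|_t\le Cm^{(t+u)/d}|h|$. Together with (6), this gives

$$\|f-f^\dagger\|_t\le Cm^{(t+u)/d}(|f-f^\circ|+\varepsilon),\qquad t\in\{-u,0,s\}. \tag{30}$$

For the Sobolev penalty, (6) and $\tau<2r+u$ give
$$|\alpha\mathcal N(f^\circ,h)|\le\alpha\|f^\circ\|_{2r+u}\|h\|_{-u}\le C\varepsilon|h|.$$
For a general penalty the same bound $C\varepsilon|h|$ follows from $\alpha\mathcal N(f^\circ)\le C\varepsilon^2$, which holds because $r>\tau$. With $h=f-f^\circ$, (11) and (30) now imply
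$$\Phi(f)-\Phi(f^\circ)\ge c|h|^2-C(\varepsilon+\zeta_m)(|h|+\varepsilon).$$
The same holds for $\Phi_0$. Therefore

$$|\widehat f_\alpha-f^\circ|+|f^{\rm lin}-f^\circ|\le C(\varepsilon+\zeta_m). \tag{31}$$

*Step 2: comparison of the minimizers.* Fix $K\ge1$. On the event $\zeta_m\le K\varepsilon$, both minimizers lie in $\mathscr E_n=\{f:|f-f^\circ|\le CK\varepsilon\}$. By (30) and $s<\tau$, this set lies in $\mathscr B$ for large $n$. Put $\Delta(f)=\ell(f)-w^\dagger T(f-f^\dagger)$. Assumptions 2.1 and 4.1 give, uniformly in $f^\dagger$ and $f\in\mathscr E_n$,
$$\mathcal D(f)-\tfrac12\|(w^\dagger)^{1/2}T(f-f^\dagger)\|^2=o(\varepsilon^2),\qquad\|\Delta(f)\|_{L^2}=o(\varepsilon),\qquad\|\Delta(f)\|_{\mathbb Y}\le C_Km^{(s+u)/d}\varepsilon .$$
Apply (11) with $k=K'm$:
$$\mathbf E\sup_{\mathscr E_n}|\langle Z,\Delta(f)\rangle|\le C_K\,\varepsilon^2\sqrt{K'}\,\big(o(1)+K'^{-(s+u)/d}\big).$$
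Since $K'$ is arbitrary and $s+u>d/2$, we obtain $\mathbf E\sup_{\mathscr E_n}|\Phi-\Phi_0|=o(\varepsilon^2)$. On our event,
$$c|\widehat f_\alpha-f^{\rm lin}|^2\le\Phi_0(\widehat f_\alpha)-\Phi_0(f^{\rm lin})\le2\sup_{\mathscr E_n}|\Phi-\Phi_0|.$$
By (31) and the fourth moment bound in Lemma 2.3, the complementary event contributes at most $C\varepsilon^2/K^2$ to $\mathbf E|\widehat f_\alpha-f^{\rm lin}|^2$. Letting $K\to\infty$, we conclude that $\mathbf E\|\widehat f_\alpha-f^{\rm lin}\|^2=o(n^{-\theta})$ uniformly on $\mathscr K$.

*Step 3: passing from $f^\dagger$ to $f_0$.* Mark the operators (26), (27) formed at $f^\dagger$ by a dagger. The normal equation for $\Phi_0$ and (9) show that $n^\theta\mathbf E\|f^{\rm lin}-f^\dagger\|^2$ is given by (29) with these operators and $f=f^\dagger$. For empirical data, the rank one correction to (9) changes this by $O(1/m)$.

By (30) and (31) with $Z=0$, we have $\|(1-\Gamma^\dagger\mathsf A^\dagger)J^{-u/d}f^\dagger\|\le C\varepsilon$. Moreover,
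$$\Gamma-\Gamma^\dagger=\Gamma(\mathsf A^\dagger-\mathsf A)\Gamma^\dagger,\qquad\Gamma^\dagger\mathsf A^\dagger-\Gamma\mathsf A=\Gamma(\mathsf A^\dagger-\mathsf A)(1-\Gamma^\dagger\mathsf A^\dagger).$$
By the bounds following (28), removing the daggers from the operators changes (29) by at most $C(\|\mathsf A-\mathsf A^\dagger\|+\|\mathsf B-\mathsf B^\dagger\|)$. This tends to zero as $U$ shrinks. $\square$

### 4.2. Efficiency of data fidelity terms

Define the local worst-case risk by
$$\mathcal R(f_0)=\inf_U\ \limsup_{n\to\infty}\ \sup_{f\in U}\ n^\theta\,\mathbf E_f\|\widehat f_\alpha-f\|^2 .$$

**Theorem 4.3.** *Let Assumptions 2.1 and 4.1 and (25) hold, with the Sobolev penalty. Suppose that the operators $\mathsf A,\mathsf B,\mathsf I$ at $f_0$ have positive symbols $a,b,\iota$ in one symbol calculus. Then, for Poisson and for empirical data, $\mathcal R(f_0)=\mathcal L(\lambda,v)$, where*

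$$\lambda(x)=\frac1{1+\beta x^p/a_{\min}},\qquad v=\int\frac b{a^2}\Big(\frac a{a_{\min}}\Big)^\kappa d\nu,\qquad\kappa=\frac{2u+d}{2r+2u}. \tag{32}$$

*We have $v\ge v_*$ and*

$$\min_{\beta>0}\mathcal R(f_0)=c_r\Big(\frac v{v_*}\Big)^\theta\mathcal L_*(v_*), \tag{33}$$

*where $c_r\ge1$ depends only on $r,\tau,u,d$. The estimator is efficient at $f_0$ for some $\beta$ if and only if*
$$r=\tau+\frac d2,\qquad a\text{ is constant},\qquad b\,\iota=a^2 .$$
*In that case $\beta=a\,d\,v_*/(2\tau\rho^2)$.*

*Proof.* By Proposition 4.2 it suffices to evaluate (29). Let $\chi\in C_c(0,\infty)$ take values in $[0,1]$ and equal $1$ on $[1/K,K]$. By (28), the sequence $\mathsf X^{u/d}\Gamma$ represents $x^{u/d}/(a+\beta x^p)$. Hence $\mathsf E\chi(\mathsf X)$ represents $\chi(x)\beta x^p/(a+\beta x^p)$.

*The variance.* By (28),
$$m^{-1}\|\mathsf X^{u/d}\Gamma(1-\chi(\mathsf X))\|_{HS}^2\le C(K^{-1}+K^{1-p}).$$
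Apply Lemma 3.5(a) to $\chi(\mathsf X)\Gamma\mathsf X^{2u/d}\Gamma\chi(\mathsf X)$ and let $K\to\infty$. The second term of (29) converges to
$$\int\!\!\int_0^\infty\frac{b\,x^{2u/d}}{(a+\beta x^p)^2}\,dx\,d\nu=v\int_0^\infty x^{2u/d}\lambda^2\,dx.$$
The equality follows by rescaling $x$ with the factor $(a/a_{\min})^{1/p}$.

*Upper bound for the bias.* Let $f\in\mathscr K$. Split $(1-\chi(\mathsf X))f$ into $f^{\rm lo}$, supported on $j<m/K$, and $f^{\rm hi}$, supported on $j>Km$. By (27) and (6),
$$\|\mathsf Ef^{\rm hi}\|\le C(Km)^{-\tau/d},\qquad\|\mathsf Ef^{\rm lo}\|=\beta\|\mathsf X^{u/d}\Gamma\mathsf X^{p-u/d}f^{\rm lo}\|\le CK^{-(2r+u-\tau)/d}m^{-\tau/d}.$$
For $a'\ge a_{\min}$ we have $\beta x^p/(a'+\beta x^p)\le1-\lambda(x)$. The part of $f$ with $j/m\in\operatorname{supp}\chi$ has squared norm $O(n^{-\theta})$. So Lemma 3.5(b) and (21) give
$$\|\mathsf E\chi(\mathsf X)f\|^2\le\|(1-\lambda(\mathsf X))f\|^2+o(n^{-\theta})\le n^{-\theta}\Big(\int_0^\infty\varpi(1-\lambda)^2dx+o(1)\Big).$$
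Letting $K\to\infty$ bounds $\limsup_n\sup_{\mathscr K}n^\theta\|\mathsf Ef\|^2$ by this integral.

*Lower bound for the bias.* Fix $U$, a number $\eta\in(0,1)$ and points $0<x_1<\dots<x_{l+1}$. Take $\chi=1$ near these points. Lemma 3.5(c) gives unit vectors $h_{n,i}$, supported on $j=(x_i+o(1))m$, with $\mathsf Eh_{n,i}=(1-\lambda(x_i))h_{n,i}+o(1)$. Put
$$h=\sum_{i=1}^l\Big((1-\eta)n^{-\theta}\int_{x_i}^{x_{i+1}}\varpi\,dx\Big)^{1/2}h_{n,i}.$$
For large $n$ the summands are orthogonal and $q(h)\le1$. Thus $\bar f\pm h\in U$ by Lemma 3.3, and
$$n^\theta\sup_{f\in U}\|\mathsf Ef\|^2\ge n^\theta\|\mathsf Eh\|^2\to(1-\eta)\sum_{i=1}^l(1-\lambda(x_i))^2\int_{x_i}^{x_{i+1}}\varpi\,dx.$$
These sums approximate $\int\varpi(1-\lambda)^2dx$. This proves $\mathcal R(f_0)=\mathcal L(\lambda,v)$.

*Efficiency.* Put $\gamma=\beta/a_{\min}$. Scaling gives
$$\mathcal L(\lambda,v)=c_1\rho^2\gamma^{\tau/(r+u)}+c_2v\gamma^{-\kappa}$$
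with constants depending only on $r,\tau,u,d$. The minimum over $\gamma$ is attained and proportional to $\rho^{2-2\theta}v^\theta$, which gives (33). By uniqueness of the minimizer in (20), $c_r\ge1$, with equality exactly if $p=(2\tau+2u+d)/d$. This means $r=\tau+d/2$, and then $\gamma=d\,v/(2\tau\rho^2)$.

The operator $\mathsf A^{-1}\widetilde T^*w(g)g^{1/2}$ is a left inverse of $\widetilde S=g^{-1/2}\widetilde T$. Comparing it with the Moore-Penrose inverse gives the Gauss-Markov inequality $\mathsf A^{-1}\mathsf B\mathsf A^{-1}\ge\mathsf I^{-1}$. Multiply on both sides by $\operatorname{Op}(\psi)$, approximate the inverses by polynomials, and use (S2). We get $\int\psi^2(b/a^2-1/\iota)\,d\nu\ge0$ for all $\psi\in C(\Omega)$, so $b/a^2\ge1/\iota$. Hence $v\ge v_*$, with equality exactly if $a$ is constant and $b\iota=a^2$. Theorem 3.6 and Lemma 3.1 complete the proof. $\square$

For fixed $r$, the optimally tuned risk is proportional to $(v/n)^\theta$. The ratio of the values of $v$ for two data fidelity terms is therefore the asymptotic ratio of the exposure times they need for equal accuracy.

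One might try to compensate for a nonconstant symbol $a$ by a spatially varying penalty, as in [11]. The next theorem shows that one general penalty cannot do this for two essentially different symbols.

**Theorem 4.4.** *Let Assumptions 2.1 and 4.1 hold, and fix a sequence of general penalties of some order $r>\tau$. Suppose that at two points $f_0,f_1\in\mathscr K$ the operators (26) have positive symbols in one calculus. Let $a_0,a_1$ be the symbols of $\mathsf A$ at these points. If the estimator with $\alpha=\beta_im^{-p}$ is efficient at $f_i$ for both $i=0$ and $i=1$, then $a_0/a_1$ is constant.*

*Proof.* We first work at one of the two points and omit the index. Take $\Sigma_n$ from (23) and $\xi\sim N(0,\Sigma_n)$. On the event $q(\xi)\le1+\eta$, both points $\bar f\pm\xi/(1+\eta)$ of Lemma 3.3 lie in $U$. There we have
$$\|\mathsf E\xi\|^2\le(1+\eta)^2\sup_{f\in U}\|\mathsf Ef\|^2.$$
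The complementary event has probability $o(1)$, and $\mathbf E\|\mathsf E\xi\|^4\le3(\mathbf E\|\mathsf E\xi\|^2)^2$. So it carries only a fraction $o(1)$ of $\mathbf E\|\mathsf E\xi\|^2$. Efficiency and Proposition 4.2 give
$$\limsup_n n^\theta R(W_n,\Sigma_n)\le(1+\eta)^2\mathcal L_*(v_*).$$
By (15) and the proof of Theorem 3.6, $\limsup_n n^{\theta-1}\|W_n-W_{\Sigma_n}\|_{HS}^2$ tends to zero as $\eta\downarrow0$ and $\chi\uparrow1$ in (23). Now
$$(W_n-W_{\Sigma_n})\widetilde S=J^{u/d}(\Gamma\mathsf A-\widetilde C_n\mathsf I).$$
Using (24), we obtain for every $\chi_0\in C_c(0,\infty)$ and $i=0,1$

$$\big\|\chi_0(\mathsf X)\big(\Gamma_i-\lambda_i(\mathsf X)\mathsf A_i^{-1}\big)\big\|_{HS}^2=o(m),\qquad\lambda_i:=\lambda_{v_*(f_i)}. \tag{34}$$

Both resolvents contain the same operator $\mathsf N$, so
$$\beta_0\Gamma_0-\beta_1\Gamma_1=\Gamma_0(\beta_0\mathsf A_1-\beta_1\mathsf A_0)\Gamma_1 .$$
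Multiply on both sides by $\chi_0(\mathsf X)$, then by $\operatorname{Op}(\psi)$, and take $m^{-1}\operatorname{tr}$. By (34) and its adjoint we may replace each $\Gamma_i$ by its approximation. Then (S1) and (S2) apply. Since $\chi_0$ and $\psi$ are arbitrary,
$$\frac{\beta_0\lambda_0}{a_0}-\frac{\beta_1\lambda_1}{a_1}=\frac{\lambda_0\lambda_1}{a_0a_1}(\beta_0a_1-\beta_1a_0)\quad\text{on }\Omega\times(0,\infty).$$
Equivalently, $\beta_0a_1(1/\lambda_1-1)=\beta_1a_0(1/\lambda_0-1)$. Setting $x=1$ proves the claim. $\square$

### 4.3. Deconvolution, tomography and drift identification

In the first three examples, $\mathbb M=\mathbb T^d$ with normalized Lebesgue measure. The space $\mathbb X$ consists of the mean zero functions in $L^2$, with the real trigonometric basis ordered by the length of the frequency. Let $Ae_j=\sigma_je_j$, where $\sigma_j\neq0$ and $\sigma_jj^{u/d}\to\sigma>0$. Convolution with a Bessel kernel, $A=(1-\Delta)^{-u/2}$, is one such operator. We assume $\tau,r>d/2-u$ and $r\ge0$, and choose $s\le r$ with $s+u>d/2$. Starred functions are known, and $\rho$ and $\mathscr B$ are taken small enough for the stated positivity.

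**(D) Deconvolution.** Here $F(f)=g_*+Af>0$ with $g_*$ smooth. For empirical data, $\int g_*=1$. Put $t=\sigma$.

**(I) Intensity of a real field.** Here $F(f)=(z_*+Af)^2$ with $z_*$ smooth and $z_*+Af>0$, and the data are Poisson. Put $t=2\sigma\sqrt g$.

**(S) Drift identification.** The diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dB$ has the invariant density $F(f)=e^{-V}/\int e^{-V}$. We write $V=V_*+Af$ with $V_*$ smooth and $A=(-\Delta)^{-1/2}$. Then $u=1$, and $\|\widehat f-f\|$ is the $L^2$ error of the drift. The derivative is $T_fh=-g\,(Ah-\int gAh)$, where $g=F(f)$. It is bounded below because $Ah$ has mean zero. Put $t=-\sigma g$.

In these three cases Assumptions 2.1 and 4.1 hold with $\mathbb Y=H^{s+u}$, by Sobolev embedding and the superposition result quoted above. The operator $\widetilde T$ is multiplication by $t$ plus a compact operator. We take $\Omega=\mathbb T^d$ and $\nu=\mu$, and let $\operatorname{Op}(a)$ be multiplication by $a$ compressed to $\mathbb X$.

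By density it suffices to check (S1) and (S2) for trigonometric polynomials. Their matrices have boundedly many bounded entries in each row and column. These entries connect indices $j,j'$ with $j'/j\to1$, which gives (S1). All but finitely many diagonal entries of a product equal $\int a_1\cdots a_l\,d\nu$, which gives (S2).

**(P) Emission tomography.** We use the model of Johnstone and Silverman [16]. The space $\mathbb X$ consists of the mean zero functions in $L^2$ of the unit disc with normalized area. Its basis is formed by the real Zernike polynomials, ordered by degree. Lines have coordinates $(z,\phi)\in[-1,1]\times S^1$, with $(z,\phi)$ and $(-z,\phi+\pi)$ identified, and
$$d\mu=\pi^{-2}\sqrt{1-z^2}\,dz\,d\phi .$$
Let $\mathcal Pf$ be the mean of $f$ over a chord, and let $F(f)=\mathcal P(f_*+f)>0$ with a positive polynomial $f_*$. For empirical data, $f_*$ has mean one. Least squares refers to the measure $\mu$.

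By [16], $\mathcal P$ maps the orthonormal Zernike polynomials to
$$(l+1)^{-1/2}U_l(z)e^{ik\phi},\qquad|k|\le l,\quad k\equiv l\ (\mathrm{mod}\ 2),$$
where $U_l$ is the Chebyshev polynomial of the second kind. Since $j\sim l^2/2$, we have $d=2$ and $u=1/2$. Up to a compact operator, $\widetilde T=t\,\mathsf U$, where $t=2^{-1/4}$ and $\mathsf U$ is the isometry between these two orthonormal systems.

The $U_l$ are the zonal harmonics on $S^3$. Let $\mathbb Y$ consist of the functions on $\mathbb M$ whose lifts belong to $H^{s+1/2}(S^3\times S^1)$. The ordered eigenvalues $l(l+2)+k^2$ grow like $j$, as Lemma 2.3 requires for $d=2$. If $\tau,r>3/2$, we can take $3/2<s\le r$. Then Sobolev embedding in dimension four gives both assumptions.

Put $\Omega=\mathbb M$, $\operatorname{Op}(a)=\mathsf U^*a\mathsf U$ and
$$d\nu=(2\pi^2)^{-1}(1-z^2)^{-1/2}dz\,d\phi.$$
Polynomials in $z$ and $e^{\pm i\phi}$ that respect the identification are dense in $C(\mathbb M)$. They act as band matrices in $(l,k)$, because $2zU_l=U_{l+1}+U_{l-1}$. This gives (S1) as before. Only $O(\sqrt m)$ of the first $m$ indices lie within a fixed distance of the edges $|k|=l$. At the other indices, the diagonal entry of a product is $\int a_1\cdots a_i\,U_l^2\,d\mu$. Since $U_l^2\mu\to\nu$ weakly, (S2) follows.

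In all four examples the symbols at $g=F(f_0)$ are
$$a=t^2w(g),\qquad b=t^2w(g)^2g,\qquad\iota=t^2/g.$$
So $b\iota=a^2$ holds automatically, and (32) becomes (4) with $\nu$ in place of $dx$. Write $v_{\rm LS}$, $v_{\rm KL}$ and $v_{\rm IS}$ for the values belonging to least squares, Kullback-Leibler with offset $\delta\ge0$, and Itakura-Saito.

**Corollary 4.5.** *Consider these examples under the stated restrictions and (25).*

*(i) In (D) and (P), $v_{\rm LS}=v_*$ and*

$$\frac{v_{\rm KL}}{v_{\rm LS}}=\int g\Big(\frac{\max g+\delta}{g+\delta}\Big)^\kappa d\nu\Big/\!\int g\,d\nu, \tag{35}$$

*which exceeds $1$ unless $g$ is constant. At each point of $\mathscr K$, least squares with $r=\tau+d/2$ is efficient for a suitable $\beta$. In (D) one value of $\beta$ serves for all points, and this estimator is asymptotically minimax on $\mathscr K$.*

*(ii) In (D) and (P), fix $\delta\ge0$ and a sequence of general penalties of order $r>\tau$. The Kullback-Leibler estimator is efficient at no more than one point of $\mathscr K$, even if $\beta$ may depend on the point.*

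*(iii) In (I) with $\delta=0$, we have $v_*=v_{\rm KL}<v_{\rm LS}$ for nonconstant $g$.*

*(iv) In (S), we have $v_*=v_{\rm IS}<v_{\rm KL}<v_{\rm LS}$ for nonconstant $g$.*

*Proof.* The formulas and inequalities follow by inserting $t$ and $w$ in (32). For (iv), observe that $g^2/(g+\delta)$ is increasing in $g$. Its ratio to its minimum lies strictly between $1$ and $(g/\min g)^2$ wherever $g>\min g$.

In (D), $v_*=\sigma^{-2}\int g_*$ does not depend on $f_0$. Covering $\mathscr K$ by finitely many neighbourhoods turns local efficiency into the global statement in (i).

In (ii), Theorem 4.4 shows that efficiency at two points makes $F(f_0)+\delta$ and $F(f_1)+\delta$ proportional. Their $\mu$-integrals agree, so they are equal. Injectivity gives $f_0=f_1$. $\square$

**Remark 4.6.** The loss (35) has no uniform bound. In (D), take $f_0=0$ and let $g_*$ be a unit background with a smooth spot of peak intensity $M$. As the spot shrinks, (35) tends to $((M+\delta)/(1+\delta))^\kappa$. For $r=\delta=0$, $u=d=2$ and $M=10$, the likelihood then needs about $32$ times the exposure of least squares for the same asymptotic worst-case error.

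Theorem 4.3 separates two effects of a data fidelity term. The factor $b/a^2\ge1/\iota$ measures how well it combines redundant measurements of the same feature. The likelihood is always optimal in this respect, since $\mathsf A=\mathsf B=\mathsf I$ for $w(g)=1/g$. The factor $(a/a_{\min})^\kappa$ measures the cost of a resolution that varies from place to place. In our examples the first factor is the same for all data fidelity terms, so the second one decides.

For $r=s=0$, (30) and (31) give the optimal order sought in [26] without the conjecture made there, under our additional Assumption 2.1. Corollary 4.5(iv) agrees with the ranking that Dunker and Hohage [5] found by simulation for drift identification. Corollary 4.5(i) shows that the worst-case ranking is reversed in deconvolution and planar PET. We make no claim about other loss functions, average-case risks or vanishing intensities.
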